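# Contrastive embeddings recover the topology of latent manifolds

Claude

*Autonomous unpublished manuscript*

**Rings, spheres and tori in learned embeddings of neural activity are read as evidence about what a circuit computes. Identifiability theorems for contrastive learning assume that the model reproduces the distribution of positive pairs exactly, which is impossible at a fixed temperature once these pairs are close. Here we prove that the topology is recovered regardless. For a reversible diffusion on any closed $d$-dimensional manifold, at any temperature and every small time offset $t$, the optimal InfoNCE encoder with at least a constant times $t^{-d/(d+2)}$ outputs is a smooth embedding of the manifold. It is asymptotically conformal, its similarities converge uniformly to a universal profile, and over a fixed range of scales its persistent homology is that of the manifold. With fewer than a constant times $\log(1/t)/\log\log(1/t)$ outputs, the optimal encoder fills the output sphere and shows the Betti numbers of the sphere, whatever the latent space.**

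The shape of population activity can distinguish between theories of a neural circuit. Head direction cells trace out a ring [2], and grid cells a torus [3]. Schneider, Lee and Mathis [1] brought this analysis to contrastive learning. They trained CEBRA on hippocampal recordings at temperature one and found a ring at every tested output dimension from 3 to 64. They took the Betti numbers of a uniformly covered sphere as the signature of a random embedding.

Why should a contrastive embedding have the topology of the latent space? The identifiability results in [1, 5–8] start from a model that matches the true density ratio of positive pairs. At a fixed temperature, the cosine model can only express bounded ratios. The true ratio diverges as positive pairs get closer, so these results do not cover the regime in which the data resolve the manifold best.

We answer the question in that regime. No symmetry or curvature condition is imposed on the latent space, and its dimension and occupancy are arbitrary.

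## Results

### A contrastive model that cannot fit its data

Let $(M,\mathfrak g)$ be a closed connected smooth Riemannian manifold of dimension $d\ge1$. Let $\mu=\rho\,\mathrm{vol}$ be a probability measure with smooth positive density. The latent state is the stationary diffusion with generator $L=\rho^{-1}\operatorname{div}(\rho\nabla)$, and $p_t$ is its transition density with respect to $\mu$.

As in [1], the signal is an injective function $g$ of the latent state, and an encoder $f$ maps signals to the unit sphere $S^{E-1}$. Positive pairs are a time $t$ apart, and negative samples follow $\mu$. Write $h=f\circ g$ and $\beta=1/\tau$, where $\tau$ is the temperature. The InfoNCE loss [4] with unlimited negative samples is

$$
\mathcal L_t(h)=-\beta\iint p_t(u,v)\,h(u)\cdot h(v)\,d\mu\,d\mu+\int\log\Big(\int e^{\beta h(u)\cdot h(v)}d\mu(v)\Big)d\mu(u).\tag{1}
$$

This loss is at least $-\beta$, while an unrestricted similarity function attains $-\frac d2\log(1/t)+O(1)$. The misspecification therefore grows without bound as $t\to0$.

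### Wide encoders embed the latent manifold

Let $\hat d$ be the distance of the conformal metric $\hat{\mathfrak g}=\rho^{2/(d+2)}\mathfrak g$. The radial profile $K_*$ (Definition 2) and the barcode window (Definition 3) depend only on $d$ and $\tau$.

**Theorem 1.** *Fix $M$, $\mu$ and $\tau>0$. For every sufficiently small $t$ there is an integer $E_t\asymp t^{-d/(d+2)}$ such that the following hold for all $E\ge E_t$.*

1. *The loss (1) has a minimizer $h_t$, unique up to orthogonal maps and null sets. It spans exactly $E_t$ dimensions, and its Gram kernel depends on neither $E$ nor $g$.*
2. *The map $h_t$ is a smooth embedding of $M$.*
3. *As $t\to0$, uniformly on $M\times M$ and on $M$ respectively,*
$$
h_t(u)\cdot h_t(v)-K_*\Big(\frac{\hat d(u,v)}{(\tau t)^{1/(d+2)}}\Big)\to0,\qquad (\tau t)^{2/(d+2)}\,dh_t\cdot dh_t\to\frac{-\Delta K_*(0)}{d}\,\hat{\mathfrak g}.
$$
4. *For every $\delta>0$ and all sufficiently small $t$, every $\delta/8$-dense subset of $h_t(M)$ has the barcode of $M$ up to $\delta$. This applies, with probability tending to one, to $n$ independent samples whenever $n/(E_t\log(1/t))\to\infty$.*

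Animals that share a latent process thus yield the same embedded manifold, up to an orthogonal map. Frequently visited states are magnified, with lengths scaled by $\rho^{1/(d+2)}$. This distortion can be undone. The density of the embedded samples is asymptotically proportional to $\rho^{2/(d+2)}$, so dividing the induced metric by it returns $\mathfrak g$ up to a constant.

### Narrow encoders report the topology of the sphere

**Theorem 2.** *Fix $M$, $\mu$, $\tau$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for all sufficiently small $t$ and all*
$$2\le E\le c\,\frac{\log(1/t)}{\log\log(1/t)}.$$
*If $\mathcal L_t(h)$ is within $t^{d/(2d+4)}$ of its infimum in dimension $E$, then the essential image of $h$ is $\delta/8$-dense in $S^{E-1}$. It has the barcode of $S^{E-1}$ up to $\delta$.*

For $E=3$ and small $t$, a noiseless ring therefore produces the Betti numbers $(1,0,1)$ that [1] associates with shuffled labels. Together, the theorems give a reason to compare topology across output dimensions, as was done there.

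### Average accuracy does not settle topology

Convexity controls the similarities of a minimizer on average. That is too weak, because one tear or one glued pair of patches changes the topology while affecting a vanishing fraction of the data.

We magnify the minimizer around an arbitrary sequence of points and obtain a nonlinear, nonlocal system on $\mathbb R^d$. The main step is a rigidity result (Proposition 6): in every dimension, the only solution is translation invariant. This excludes even isolated defects. A regularity argument then gives uniform convergence.

## Discussion

A contrastive model can recover the latent manifold, with its metric, while failing badly as a model of the positive pairs. The number of dimensions that it uses is set by the time offset and can far exceed $d$. The linear dimension of a contrastive embedding should therefore not be read as the dimension of the latent space.

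Our results concern the population loss, unrestricted encoders and noiseless injective mixing. Theorem 1 is about global minimizers, and its proof gives no explicit bound on how small $t$ must be. We do not describe barcodes above the fixed window of scales. Output dimensions between those of the two theorems remain open.

## Methods

### Encoders

**Definition 1 (Encoders and their relaxation).** The mixing function $g:M\to\mathbb R^D$ is continuous and injective, and $f$ is measurable. Hence $h=f\circ g$ ranges over all measurable maps $M\to S^{E-1}$. A *relaxed minimizer* minimizes (1) over measurable maps from $M$ into the closed unit ball of $\ell^2$. Its Gram kernel is $K(u,v)=h(u)\cdot h(v)$.

### Similarity profile

Put
$$F(s)=\frac{e^{\beta s}-1}{\beta},\qquad N(s)=F(s)-s,\qquad G(s)=\int_0^sF.$$

**Definition 2 (Profile).** The function $K_*$ minimizes
$$-\Delta K(0)+\int_{\mathbb R^d}G(K(x))\,dx$$
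over real continuous positive definite functions with $K(0)=1$. Here $-\Delta K(0)$ means the second moment of the spectral measure of $K$. By Proposition 1 the minimizer is unique and radial, and we also regard it as a function of $|x|$.

### Topological analysis

The Vietoris–Rips complex $\mathrm{VR}_s(X)$ consists of the finite subsets of $X$ with diameter less than $s$. Embeddings carry the Euclidean distance. Homology has coefficients in any field, so cohomology gives the same ranks.

By Proposition 1, we can fix $s_0>0$ such that $K_*$ decreases strictly on $[0,s_0]$, $K_*(s_0)\ge\frac12$, and $K_*(s)<K_*(s_0)$ for $s>s_0$. Put $b=\sqrt{2-2K_*(s_0)}\in(0,1]$.

**Definition 3 (Correct barcode).** A set $X$ *has the barcode of $Y$ up to $\delta$* if
$$\operatorname{rank}\big(H_k(\mathrm{VR}_s X)\to H_k(\mathrm{VR}_{s'}X)\big)=\dim H_k(Y)$$
for every $k$, whenever $\delta\le s$ and $s+\delta\le s'\le b-\delta$.

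## Supplementary Note 1

### On identifiability and topology

The theorems in [1, 5–8] identify latents when the true density ratio lies in the model. The distance-geometry analysis of [15] likewise characterizes optima through exact realizations. Wang and Isola [9] showed that the second term of (1) favors the uniform distribution, and [14] studies large-batch InfoNCE as an energy. Theorem 2 is a quantitative consequence of this preference for uniformity.

For the quadratic loss of [10], minimizers are eigenfunctions, and enough eigenfunctions embed a manifold [11, 12]. Diffusion pairs on manifolds have also been studied for JEPA objectives [13]. The minimizers of (1) have no spectral formula of this kind, because of the pointwise normalization and the exponential repulsion. We know of no earlier proof that they are embeddings on a general manifold.

### Origins of the tools

Convexity in the Gram kernel and its dual certificate are standard [16, 17]. The closest analytic precedent is the stabilization of harmonic maps into high-dimensional spheres, due to Karpukhin and Stern [18]. Propositions 5 and 7 adapt stability and small-energy arguments for harmonic maps [19], and Proposition 4 uses their conservation law [20].

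Proposition 3 uses the IMS localization formula [21]. Proposition 6 uses coherent states, as in [23], and its logarithmic loss is modeled on Kato's estimate [22]. The exponent $d/(d+2)$ also occurs in optimal quantization [29].

## Supplementary Note 2

### Notation and cited results

Constants $C,c>0$ depend only on $M,\mu,\tau$ unless stated otherwise, and $t$ is small. Put
$$r=t^{1/(d+2)},\qquad\varepsilon=r^d=t/r^2,\qquad P=e^{tL},\qquad p=p_t,$$
$$\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle=\tfrac12\iint p(u,v)\,|\varphi(u)-\varphi(v)|^2 .$$

Integrals on $M$ are against $\mu$. We identify kernels with integral operators, and apply $F$ and $N$ to kernels entrywise. If $K\succeq0$, then $N(K)\succeq0$ by the Schur product theorem. For $s,s'\in[-1,1]$,
$$(F(s)-F(s'))(s-s')\ge e^{-\beta}(s-s')^2,\qquad |N(s)-N(s')|\le C(|s|+|s'|)\,|s-s'|.\tag{2}$$

Results from the literature are labeled by letters.

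**Theorem A (Heat kernel [24]).** *For $0<s\le1$ and $j=0,1,2$,*
$$|\nabla_u^jp_s(u,v)|\le Cs^{-(d+j)/2}e^{-c\operatorname{dist}(u,v)^2/s},\qquad p_s(u,u)\ge cs^{-d/2}.$$
*Consequently, $-L$ has at most $C\lambda^{d/2}$ eigenvalues below $\lambda$, for $\lambda\ge1$.*

**Theorem B (Rips complexes [25–27]).** *For a closed Riemannian manifold, the complexes $\mathrm{VR}_s$ at all sufficiently small scales are homotopy equivalent to the manifold, and their inclusions induce isomorphisms on homology. For unit spheres this holds at geodesic scales below $\pi/2$. If $X$ is $\delta$-dense in a metric space $Y$, their Rips homology modules are $\delta'$-interleaved for every $\delta'>2\delta$.*

**Theorem C (Symmetric scaling [28]).** *For every probability measure $\nu$ on a sphere there is a positive continuous function $w$ with $w(z)\int e^{\beta z\cdot z'}w(z')\,d\nu(z')=1$.*

### The similarity profile

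Write $N_*=N(K_*)$ and $\hat K(\xi)=\int K(x)e^{-i\xi\cdot x}dx$. Put
$$\sigma_*=-\Delta K_*(0)+\int K_*F(K_*),\qquad a(\xi)=\sigma_*-|\xi|^2-\hat N_*(\xi),$$
and let $a_+,a_-$ be the positive and negative parts of $a$.

**Proposition 1.** *The profile exists and is unique, radial and smooth. It satisfies*
$$\hat K_*=a_+,\qquad|\xi|^2+\widehat{F(K_*)}-\sigma_*=a_-,\qquad\int(1+|x|^2)|N_*|<\infty.$$
*Moreover $\Delta K_*(0)<0$, $|K_*(x)|<1$ for $x\ne0$, and $K_*\to0$ at infinity. With $k=\lfloor d/2\rfloor+1$, the radial profile of $a$ satisfies $|a^{(k)}(s)|\le C(1+s^{-d})$.*

*Proof.* The spectral measures of a minimizing sequence are tight, so Fatou's lemma gives a minimizer. On $[-1,1]$, $G$ is strictly convex and comparable to $s^2$. Hence the minimizer is unique, radial and in $L^2$. In particular $N_*\in L^1$, and $a$ is continuous.

Differentiate the objective toward any competitor whose transform is bounded and compactly supported. This gives $\hat K_*-a\ge0$ almost everywhere. By the choice of $\sigma_*$, we have $\int(\hat K_*-a)\hat K_*=0$. Hence $\hat K_*=a_+$, a continuous function of compact support. The stated properties of $K_*$ follow.

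For every $\zeta\in\mathbb R^d$,
$$0\le(2\pi)^{-d}\int a_-(\xi+\zeta)a_+(\xi)\,d\xi=|\zeta|^2-\int(1-\cos\zeta\cdot x)\,K_*F(K_*)\,dx.$$
Divide by $|\zeta|^2$ and let $\zeta\to0$. Fatou's lemma and (2) give $\int|x|^2K_*^2<\infty$, and so the moment bound on $N_*$.

Finally, $\hat N_*(s)=\int N_*(x)J(s|x|)\,dx$, where $J$ is the Fourier transform of the uniform measure on $S^{d-1}$. The Bessel bound $|J^{(k)}(s)|\le Cs^{-(d-1)/2}$ proves the last claim, because $0\le k-(d-1)/2\le2$. ∎

### Minimizers of the InfoNCE loss

For a map $h$ into the unit ball, put
$$Z(u)=\int e^{\beta K(u,v)}d\mu(v),\qquad W(u,v)=\tfrac12e^{\beta K(u,v)}\big(Z(u)^{-1}+Z(v)^{-1}\big),$$
$$e=1-h\cdot Ph,\qquad\sigma=e+h\cdot Wh,\qquad H=I-P+W-\sigma.$$

**Proposition 2.** *A relaxed minimizer exists. Every relaxed minimizer satisfies $|h|=1$, $H\succeq0$ and $Hh=0$. The Gram kernels of two relaxed minimizers differ by a constant.*

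*Proof.* The admissible Gram kernels are the positive kernels with $\operatorname{tr}(1_AK1_A)\le\mu(A)$ for all measurable $A$. They form a closed bounded convex subset of $L^2(\mu\otimes\mu)$. The loss is convex and continuous there, so it attains its minimum. Equality in Hölder's inequality shows that two minimizing kernels differ by a function of $u$. By symmetry this function is constant.

For bounded $\varphi$ and small $s>0$, the map $(\sqrt{1-s\varphi^2}\,h,\sqrt s\,\varphi)$ is admissible. The derivative of its loss at $s=0$ is $\beta\langle\varphi,H\varphi\rangle$. Thus $H\succeq0$.

We have $W\le e^{2\beta}$, while $p>e^{2\beta}$ near the diagonal. If $\{\sigma\ge1\}$ had positive measure, the indicator of its intersection with a suitable small ball would contradict $H\succeq0$. So $\sigma<1$ almost everywhere. Now
$$0\le\sum_i\langle h_i,Hh_i\rangle=\int(1-\sigma)(|h|^2-1)\le0,$$
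which gives $|h|=1$ and $Hh_i=0$ for every $i$. ∎

In particular, $e(u)=\frac12\int p(u,v)|h(u)-h(v)|^2d\mu(v)$.

**Proposition 3.** *Let $h$ be a relaxed minimizer and $m=\int h$.*

1. *$\|K\|_{\rm op}+\|N(K)\|_{\rm op}+|m|\le C\varepsilon$, and $W=1+\beta F(K)+O(\varepsilon)$ uniformly.*
2. *$Wh=\Phi(h)$ for a smooth map $\Phi$ with $|\Phi|+\|D\Phi\|\le C\varepsilon$ on the unit ball.*
3. *For $\varphi$ supported in a ball of radius $2r$,*
$$\int e\varphi^2\le\mathcal E(\varphi)+C\varepsilon\int\varphi^2.\tag{3}$$
*In particular, $\int_{B(u,r)}e\le C\varepsilon r^d$ for every $u$.*

*Proof.* Choose nonnegative functions $\chi_j$ with supports of diameter at most $r$, such that $\sum\chi_j^2=1$ and $\sum|\nabla\chi_j|^2\le Cr^{-2}$. The Gram kernel $\Gamma$ of $\chi=(\chi_j)$ vanishes at distances above $r$, and $0\le1-\Gamma\le C\operatorname{dist}^2/r^2$. Comparison with $\chi$ gives
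$$\beta\int e+\int\log Z\le C\varepsilon.$$
Since $|K|\le1$, we have $\log Z(u)\ge\beta h(u)\cdot m+c\operatorname{Var}_vK(u,v)$, where we may take $c\le\beta/2$. Therefore
$$\int e+|m|^2+\iint K^2\le C\varepsilon.$$

Let $\Lambda=\|K\|_{\rm op}$, so $\Lambda\le C\sqrt\varepsilon$. For vectors $z$ and functions $\varphi$,
$$\|z\cdot h\|_2\le\sqrt\Lambda\,|z|,\qquad\Big|\int\varphi h\Big|\le\sqrt\Lambda\,\|\varphi\|_2.\tag{4}$$
Thus $\int K(u,v)^2d\mu(v)\le\Lambda$, and Schur's test gives $\|N(K)\|_{\rm op}\le C\Lambda$. Also $Z=1+\beta h\cdot m+O(\Lambda)$, so $\zeta=Z^{-1}-1$ is uniformly $O(\sqrt\varepsilon)$.

Let $\varphi$ be a top unit eigenfunction of $K$. It has the form $z\cdot h$, so $H\varphi=0$, and
$$0\le\sum_j\langle\chi_j\varphi,H\chi_j\varphi\rangle-\langle\varphi,H\varphi\rangle=\iint(1-\Gamma)(p-W)\,\varphi(u)\varphi(v).$$
The kernels $(1-\Gamma)p$ and $\Gamma W$ have row integrals $O(\varepsilon)$. Hence $\langle\varphi,W\varphi\rangle\le C\varepsilon$. On the other hand,
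$$\langle\varphi,W\varphi\rangle=\Big(\int\varphi\Big)^2+\int\varphi\int\zeta\varphi+\beta\langle(1+\zeta)\varphi,F(K)\varphi\rangle\ge-C\varepsilon+(\beta-C\sqrt\varepsilon)\Lambda.$$
This proves $\Lambda\le C\varepsilon$.

By (4), we now have $\|h\cdot m\|_2+\|\zeta\|_2\le C\varepsilon$. So the kernel $V=W-1$ has operator norm $O(\varepsilon)$, and $\iint|VK|\le C\varepsilon$. Since $\sigma=e+h\cdot m+\int VK\,d\mu(v)$, we get $\int|\sigma|\le C\varepsilon$. Integrating $Hh=0$ gives
$$m=\int\sigma h-\int(V1)h=O(\varepsilon).$$
Hence $\zeta=O(\varepsilon)$ uniformly, and part 1 follows.

For part 2, replace $h(u)$ by a vector $z$ in the definitions of $Z(u)$ and $W(u,v)$. This writes $\Phi(z)=\int W_z(v)h(v)\,d\mu(v)$. By (4), $W_z-1$ and its derivatives in unit directions have $L^2$ norm $O(\sqrt\varepsilon)$. A second use of (4) gives the claim.

For part 3, use $H\succeq0$, $\sigma=e+O(\varepsilon)$ and $W\le e^{2\beta}$. Then take $\varphi$ to be a cutoff. ∎

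### Magnified minimizers have limits

Let $t_n\to0$, let $h_n$ be relaxed minimizers, and let $u_n\in M$ be arbitrary. Put
$$\ell_n=\big(\tau t_n/\rho(u_n)\big)^{1/(d+2)},\qquad\varepsilon_n=t_n/\ell_n^2,\qquad\mu_n=\beta\mu/\varepsilon_n.$$
We use the coordinates $x\mapsto\exp_{u_n}(\ell_nx)$. In them, the density of $\mu_n$ tends to one locally uniformly, and $\varepsilon_n^{-1}(I-P)\varphi\to-\Delta\varphi$ for $\varphi\in C_c^\infty(\mathbb R^d)$.

A row of the Gram kernel might have mass far from $u_n$. To retain that mass, we let the limiting rows lie in a Hilbert space larger than $L^2(\mathbb R^d)$.

**Proposition 4.** *Along a subsequence, and after linear isometries of the target, $h_n\to h$ in $L^2_{\rm loc}(\mathbb R^d;\ell^2)$. Here $|h|=1$ and $\sup_x\int_{B(x,1)}|\nabla h|^2<\infty$.*

*There are a Hilbert space $\mathcal H\supset L^2(\mathbb R^d)$, bounded maps $\kappa,\nu:\mathbb R^d\to\mathcal H$ and $Y:\mathbb R^d\to\ell^2$, and a vector $m_\infty$ with the properties below. We now write $K(x,y)=h(x)\cdot h(y)$ and $\sigma=|\nabla h|^2+h\cdot Y$.*

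**(a)** *The equation $-\Delta h+Y=\sigma h$ holds weakly. For all $x,y$ outside a null set,*
$$|Y(x)-Y(y)|\le C|h(x)-h(y)|,\qquad Y(x)\cdot h(y)=m_\infty\cdot h(y)+\langle\kappa(x)+\nu(x),\kappa(y)\rangle.$$

**(b)** *The maps $\mathbf K\varphi=\int\varphi\kappa$ and $\mathbf N\varphi=\int\varphi\nu$ are bounded from $L^2$ to $\mathcal H$. Their compressions to $L^2$ have kernels $K$ and $N(K)$. For $\varphi\in C_c^\infty$,*
$$\int\sigma\varphi^2\le\int|\nabla\varphi|^2+\langle\varphi,F(K)\varphi\rangle.\tag{5}$$

**(c)** *Put $\tilde\kappa(x)=\kappa(x)-K_*(x-\cdot)$, $\tilde\nu(x)=\nu(x)-N_*(x-\cdot)$ and $\eta=\|\tilde\kappa\|$. Then*
$$\|\tilde\nu\|\le C\eta,\qquad\langle\tilde\kappa+\tilde\nu,\tilde\kappa\rangle\ge e^{-\beta}\eta^2,\qquad\Big\|\int\varphi\tilde\nu\Big\|^2\le C\int|\varphi|^2\eta^2.$$

*Proof.* **Compactness.** Put $Y_n=W_nh_n/\varepsilon_n$. Regard $\kappa_n(u)=K_n(u,\cdot)$ and $\nu_n(u)=N(K_n(u,\cdot))$ as vectors in $L^2(\mu_n)$. By Proposition 3 and (4), all three are uniformly bounded and uniformly Lipschitz functions of $h_n(u)$.

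Let $\mathcal E_n$ be the form of $\varepsilon_n^{-1}(I-P)$ on $L^2(\mu_n)$. Let $w_n$ be any of $h_n,Y_n,\kappa_n,\nu_n$, multiplied by a fixed cutoff. Proposition 3 shows that $\mathcal E_n(w_n)$ is bounded. The spectral theorem gives
$$\|w-Pw\|^2\le\mathcal E(w),\qquad t\|\nabla Pw\|^2\le\mathcal E(w).\tag{6}$$
So $w_n$ is within $o(1)$ in $L^2$ of a sequence bounded in $H^1$. By Poincaré's inequality, its averages over fine dyadic cubes approximate it in $L^2$, uniformly as $n\to\infty$.

List these countably many averages in each of the two target spaces. Add $\varepsilon_n^{-1}\int h_n$ to the list in $\ell^2$, and the indicators of the cubes to the list in $L^2(\mu_n)$. By Gram–Schmidt, choose isometries into $\ell^2$ that send the $j$th listed vector into the first $j$ coordinates. A diagonal subsequence makes every listed vector converge.

The four maps then converge in $L^2_{\rm loc}$, and almost everywhere along a further subsequence. The limits of the indicators embed $L^2(\mathbb R^d)$ isometrically into the second copy of $\ell^2$, which we call $\mathcal H$. The pointwise statements in (a) and the operator statements in (b) pass to the limit from Proposition 3.

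**Inequality (5).** For a test function $\varphi$,
$$\mathcal E(\varphi h_n)=\int\varphi^2e_n+\tfrac12\iint p\,(\varphi(u)-\varphi(v))^2K_n\le\int\varphi^2e_n+\mathcal E(\varphi).$$
Together with (6), this gives $\int\varphi^2|\nabla h|^2\le\liminf\int\varphi^2(e_n/\varepsilon_n)\,d\mu_n$. The uniform local energy bound follows.

If $\int\varphi\,dx=0$, correct $\varphi$ by $o(1)$ times a fixed bump so that its $\mu_n$-mean vanishes. The constant part of $W_n$ then drops out, and $H_n\succeq0$ gives (5) in the limit. For general $\varphi$, subtract $(\int\varphi)\phi_S$, where $\phi_S=S^{-d}\phi(\cdot/S)$ for a test function $\phi$ of integral one, and let $S\to\infty$.

**The equation.** Put
$$\Gamma_n(\varphi,w)(u)=\frac1{2\varepsilon_n}\int p(u,v)\,(\varphi(v)-\varphi(u))(w(v)-w(u))\,d\mu(v).$$
Test the $i$th component of $H_nh_n=0$ against $\varphi h_{n,j}$, and antisymmetrize in $i$ and $j$. The multiplier $\sigma_n$ cancels, leaving
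$$\int\big[h_{n,j}\Gamma_n(\varphi,h_{n,i})-h_{n,i}\Gamma_n(\varphi,h_{n,j})+\varphi(h_{n,j}Y_{n,i}-h_{n,i}Y_{n,j})\big]d\mu_n=0.$$

We have $|\Gamma_n(\varphi,h_{n,i})|\le C_\varphi(e_n/\varepsilon_n)^{1/2}$, and this function is negligible away from the support of $\varphi$. The identity
$$2\varepsilon_n\Gamma_n(\varphi,w)=(P-I)(\varphi w)-\varphi(P-I)w-w(P-I)\varphi$$
identifies its weak $L^2_{\rm loc}$ limit as $\nabla\varphi\cdot\nabla h_i$. Hence
$$\int\nabla\varphi\cdot(h_j\nabla h_i-h_i\nabla h_j)+\varphi(h_jY_i-h_iY_j)=0.$$
Replace $\varphi$ by $\varphi h_j$ and sum over $j$. Since $|h|=1$, this gives the equation in (a).

**Part (c).** Apply (2) to $K_n(x,v)$ and the truncated profile $K^S(x,v)=K_*(x-v)1_{|v|<S}$, extended by zero to $M$. For the last inequality, Cauchy–Schwarz and $\int(K_n^2+(K^S)^2)\,d\mu_n(x)\le C$ give
$$\Big|\int\varphi(x)\big(N(K_n)-N(K^S)\big)(x,v)\,d\mu_n(x)\Big|^2\le C\int|\varphi(x)|^2(K_n-K^S)^2(x,v)\,d\mu_n(x),$$
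with all $x$-integrals over the support of $\varphi$. Integrate in $v$, let $n\to\infty$, and then let $S\to\infty$. ∎

At this stage $h$ might be singular. The next estimate lets us proceed nonetheless.

**Proposition 5.** *For every $A\ge0$ and every $x$,*
$$\int_{B(x,1)}|\nabla h|^4\,1_{|\nabla h|>A}\le C_A\int_{B(x,2)}|\nabla h|^2\,1_{|\nabla h|>A}.\tag{7}$$
*Moreover, $m_\infty\cdot h=0$. The map $\mathbf H\varphi=-\Delta\varphi-\sigma\varphi+\mathbf K\varphi+\mathbf N\varphi$ satisfies*
$$\langle\mathbf H\varphi,\mathbf K\psi\rangle=0,\qquad\langle\varphi,\mathbf H\varphi\rangle\ge0\tag{8}$$
*for all $L^2$ functions $\varphi,\psi$ with compact Fourier support.*

*Proof.* Let $w$ be the difference quotient of $h$ with step $s$ in direction $i$. Let $\bar h$ and $\bar\sigma$ be the averages of $h$ and $\sigma$ with their translates. Then $w\perp\bar h$, and $-\Delta w$ equals $\bar\sigma w+O(|w|)$ plus a multiple of $\bar h$.

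Put $w_A=(|w|-A)_+$ and $\theta=w_A/|w|$. Let $\chi$ be a cutoff between the two balls. Testing against $\chi^2\theta w$ gives
$$\int|\nabla(\chi w_A)|^2+\int\chi^2\theta\big(|\nabla w|^2-|\nabla|w||^2\big)\le\int\chi^2\bar\sigma(w_A^2+Aw_A)+C\int_{B(x,2)}|w|w_A.$$
By (5) and its translate,
$$\int\bar\sigma\chi^2w_A^2\le\int|\nabla(\chi w_A)|^2+C\int\chi^2w_A^2.$$
Since $w\perp\bar h$ and $|\bar h|\le1$,
$$|\nabla w|^2-|\nabla|w||^2\ge(\partial_iw\cdot\bar h)^2=(w\cdot\partial_i\bar h)^2.$$
Combining these three inequalities,
$$\int\chi^2\theta\,(w\cdot\part_i\bar h)^2\le A\int\chi^2\bar\sigma w_A+C\int_{B(x,2)}|w|w_A.$$

For $A=0$, Fatou's lemma as $s\to0$ gives (7). So $\sigma$ is uniformly locally square integrable, and we may pass to the limit for every $A$:
$$\sum_i\int\chi^2(|\partial_ih|-A)_+|\partial_ih|^3\le C_A\int_{B(x,2)}\big(\chi^2|\nabla h|^3+|\nabla h|^2\big)1_{|\nabla h|>A}.$$
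The left integrand is at least $\chi^2|\nabla h|^4/(2d^2)$ where $|\nabla h|\ge2\sqrt d\,A$. Young's inequality absorbs the cubic term and proves (7).

For test functions, part (a) gives $\langle\mathbf H\varphi,\mathbf K\psi\rangle=-\int\varphi\int\psi\,m_\infty\cdot h$. Take $\varphi=\phi_S$. Then $\|\mathbf H\phi_S\|\to0$ as $S\to\infty$, so $m_\infty\cdot h=0$. With (5), this proves (8) for test functions.

If $\varphi\in L^2$ has compact Fourier support, its suprema over unit cubes are square summable. Hence $\sigma\varphi\in L^2$, and (8) extends to $\varphi$ by cutting off. ∎

### Limits of minimizers have no defects

**Proposition 6 (Rigidity).** *Every limit in Proposition 4 has $\eta=0$. Thus $K(x,y)=K_*(x-y)$ almost everywhere, and $\kappa$ has no component orthogonal to $L^2(\mathbb R^d)$.*

*Proof.* We complexify all spaces and write $q(D)$ for the Fourier multiplier with symbol $q$. Put $\tilde\sigma=\sigma-\sigma_*$ and
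$$\tilde{\mathbf K}=\mathbf K-a_+(D),\qquad\tilde{\mathbf H}=\mathbf H-a_-(D),\qquad\mathbf A=\tilde{\mathbf K}-\tilde{\mathbf H}.$$
Then $\mathbf A\varphi=\tilde\sigma\varphi-\int\varphi\tilde\nu$. By (8) and $a_+a_-=0$,
$$X(\varphi,\psi):=\langle\tilde{\mathbf H}\varphi,\tilde{\mathbf K}\psi\rangle=-\langle a_-(D)\varphi,\mathbf K\psi\rangle-\langle\mathbf H\varphi,a_+(D)\psi\rangle.\tag{9}$$
We will show that $X$ is almost nonpositive on wave packets, while its integral over all packets controls $\eta^2$.

**Step 1: the defect.** Fix $S\ge3$ such that $a_-(\xi)\ge|\xi|^2/2$ for $|\xi|\ge S-2$. Fix a smooth radial $q$ with $0\le q\le1$, equal to one for $|\xi|\le S$ and zero for $|\xi|\ge S+1$. Put $h^\flat=q(D)h$ and $h^\sharp=h-h^\flat$. For $R\ge1$ define the finite quantity
$$\Theta(R)=\sup_x\int_{B(x,R)}\big(\eta^2+|h^\sharp|^2+|\nabla h^\sharp|^2\big).$$
We claim that
$$\sup_x\int_{B(x,R)}\tilde\sigma^2\le C\,\Theta(R).\tag{10}$$

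By (a) and (c), $\tilde\sigma=|\nabla h|^2+\Delta K_*(0)+O(\eta)$. Let $\check q$ be the convolution kernel of $q(D)$, and put $\varphi_i=\partial_i\check q(x-\cdot)$. Since $q=1$ on the support of $a_+$,
$$\big||\nabla h^\flat(x)|^2+\Delta K_*(0)\big|=\Big|\sum_i\langle\varphi_i,\tilde{\mathbf K}\varphi_i\rangle\Big|\le C(|\nabla\check q|*\eta)(x).$$
Take $A=2\|\nabla h^\flat\|_\infty$. Where $|\nabla h|\le A$, the difference $|\nabla h|^2-|\nabla h^\flat|^2$ is $O(|\nabla h^\sharp|)$. Elsewhere its size is at most $|\nabla h|^2$, and $|\nabla h|\le2|\nabla h^\sharp|$. So (7) proves (10).

If $\hat\varphi$ is supported in a ball of radius $1/R$, the Plancherel–Pólya inequality bounds $\sum_Q\sup_Q|\varphi|^2$ by $CR^{-d}\|\varphi\|_2^2$. Here $Q$ runs over a grid of cubes of side $R$. By (10) and (c), every such $\varphi$ satisfies
$$\|\mathbf A\varphi\|\le\alpha\|\varphi\|_2,\qquad\alpha^2=CR^{-d}\,\Theta(R).\tag{11}$$

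**Step 2: estimates at a fixed frequency.** Let $U$ be a measurable subset of a ball of radius $1/R$. Restrict all operators to functions with Fourier support in $U$.

*Case 1: $a_0\le a_-\le(1+\gamma)a_0$ on $U$, with $a_0>0$ and $\gamma\le\frac12$.* Let $K_U\succeq0$ be the compression of $\mathbf K$. Equation (9) reads
$$\tilde{\mathbf K}^*\tilde{\mathbf K}+a_-(D)K_U=\mathbf A^*\tilde{\mathbf K}.$$
The number $y=\|\tilde{\mathbf K}^*\tilde{\mathbf K}+a_0K_U\|$ bounds both $\|\tilde{\mathbf K}\|^2$ and $a_0\|K_U\|$. Hence $y\le\alpha\sqrt y+y/2$, so $y\le4\alpha^2$. It follows that
$$\|\tilde{\mathbf K}\|,\|\tilde{\mathbf H}\|\le3\alpha,\qquad a_0\|K_U\|\le4\alpha^2,$$
$$\operatorname{Re}X(\psi,\psi)\le-a_0\langle\psi,\mathbf K\psi\rangle+4\gamma\alpha^2\|\psi\|^2.\tag{12}$$

*Case 2: the same bounds hold for $a_+$.* Exchange the roles of $\mathbf K$ and $\mathbf H$, using (8) for positivity. Again $\|\tilde{\mathbf K}\|,\|\tilde{\mathbf H}\|\le3\alpha$, and $\operatorname{Re}X(\psi,\psi)\le4\gamma\alpha^2\|\psi\|^2$.

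*Case 3: $|a|\le\delta$ on $U$.* The vectors $\mathbf K\varphi$ and $\mathbf H\varphi$ are orthogonal, and their difference is $\mathbf A\varphi+a(D)\varphi$. So $\|\mathbf K\|,\|\mathbf H\|\le\alpha+\delta$. By (9),
$$|X(\psi,\psi)|\le2\delta(\alpha+\delta)\|\psi\|^2.$$

**Step 3: exceptional frequencies are rare.** Take $k$ from Proposition 1, and fix $\vartheta>0$ with $\vartheta(d+4k+2)<\frac12$. For large $R$, put
$$\gamma=R^{-\vartheta},\qquad\delta=R^{-d/2-\vartheta}.$$
Call $\xi\in B(0,S+2)$ *exceptional* if $U=B(\xi,1/R)$ falls under none of the three cases.

We show that exceptional frequencies have measure $O(R^{-\vartheta})$. First discard the radii below $2R^{-\vartheta}$. Cut the remaining radii into intervals of length $R^{-1+4\vartheta}$. On the $1/R$-neighborhood of each interval, $a$ differs from a Taylor polynomial $\pi$ of degree below $k$ by at most
$$CR^{\vartheta d-(1-4\vartheta)k}=o(\gamma\delta).$$
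This uses $k\ge(d+1)/2$.

If $\pi=0$, Case 3 holds. Otherwise discard the radii within $R^{-1+2\vartheta}$ of the real part of a root of $\pi$. Over all intervals, this removes a total length $O(R^{-2\vartheta})$. Within distance $1/R$ of a remaining radius $s$, we have $\pi/\pi(s)=1+O(R^{-2\vartheta})$. Case 1 or 2 therefore holds if $|\pi(s)|\ge\delta/2$, and Case 3 holds otherwise.

At an exceptional frequency, split $B(\xi,1/R)$ according to the value of $a$. We need one set of the third kind, and $O(\log R)$ sets of the first two kinds with ratio $3/2$. Summing the operator bounds gives
$$|X(\psi,\psi)|\le C(\alpha\log R+\delta)^2\|\psi\|^2.$$

**Step 4: summing over wave packets.** Fix a real Schwartz function $\chi$ that is at least one on the unit ball and has Fourier support in the unit ball. For an arbitrary center $x_0$, put
$$\chi_R=\chi((\cdot-x_0)/R),\qquad\psi_\xi=\chi_Re^{i\xi\cdot x}.$$
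Write $h[\varphi]=\int\varphi h$, so that $|h[\varphi]|^2=\langle\varphi,\mathbf K\varphi\rangle$. We claim that
$$\operatorname{Re}X(\psi_\xi,\psi_\xi)\le-c|\xi|^2\,|h^\sharp[\psi_\xi]|^2+\mathrm{err}(\xi),\tag{13}$$
where $\mathrm{err}\ge0$ and
$$\int\mathrm{err}(\xi)\,d\xi\le CR^{-\vartheta}(\log R)^2(\Theta(R)+1).\tag{14}$$

For $|\xi|\le S+2$, the errors in Steps 2 and 3 satisfy (14), because $\|\psi_\xi\|^2=CR^d$. If $|\xi|<S-1$, then $h^\sharp[\psi_\xi]=0$, and nothing more is needed.

If $S-1\le|\xi|\le S+2$, Case 1 applies with $a_0\ge\frac12$, since $a$ is Lipschitz there. Write $1-q(D)=(1-q(\xi))+(q(\xi)-q(D))$. The bound on $K_U$ gives
$$|h^\sharp[\psi_\xi]|^2\le2|h[\psi_\xi]|^2+CR^{-2}\alpha^2\|\psi_\xi\|^2,$$
so (12) yields (13).

If $|\xi|>S+2$, then $h$ and $h^\sharp$ agree on all functions involved. Put $\varphi_\xi=(a_-(D)-a_-(\xi))\psi_\xi$. Equation (9) gives
$$\operatorname{Re}X(\psi_\xi,\psi_\xi)\le-\tfrac14|\xi|^2|h^\sharp[\psi_\xi]|^2+|\xi|^{-2}|h^\sharp[\varphi_\xi]|^2.$$
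Here
$$\varphi_\xi=e^{i\xi\cdot x}\Big(-2i\xi\cdot\nabla\chi_R-\Delta\chi_R+\int N_*(z)e^{-i\xi\cdot z}\big(\chi_R(\cdot-z)-\chi_R\big)dz\Big).$$
We have $\|(\chi_R(\cdot-z)-\chi_R)h^\sharp\|_2\le C|z|R^{-1}\Theta(R)^{1/2}$ and $\int|z||N_*|<\infty$. By Minkowski's inequality and Plancherel's theorem, the error term integrates to at most $CR^{-2}\Theta(R)$. This proves (13) and (14).

**Step 5: conclusion.** Integrate (13) against $(2\pi)^{-d}e^{-s|\xi|^2}d\xi$, and let $s\to0$. Recall that $\tilde{\mathbf H}\psi=-\tilde\sigma\psi+\int\psi(\tilde\kappa+\tilde\nu)$.

The contribution of $\tilde\sigma$ is
$$-\iint\chi_R(x)\chi_R(y)\,\tilde\sigma(x)\big(K(x,y)-K_*(x-y)\big)\,\frac{e^{-|x-y|^2/4s}}{(4\pi s)^{d/2}}\,dx\,dy.$$
It tends to zero by Lebesgue differentiation and dominated convergence, because $|h|^2=1=K_*(0)$.

By Plancherel's theorem and (c), the remaining contribution tends to
$$\int\chi_R^2\langle\tilde\kappa+\tilde\nu,\tilde\kappa\rangle\ge e^{-\beta}\int\chi_R^2\eta^2.$$
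The first term on the right of (13) controls $\|\chi_Rh^\sharp\|_{H^1}^2$, since $h^\sharp[\psi_\xi]=0$ for $|\xi|<1$. Taking the supremum over $x_0$ gives
$$\Theta(R)\le CR^{-\vartheta}(\log R)^2(\Theta(R)+1).$$
Thus $\Theta(R)\to0$ as $R\to\infty$. Since $\Theta$ is nondecreasing, it vanishes identically. ∎

### Minimizers become uniformly smooth

We return to $M$ and to the notation of Propositions 2 and 3.

**Proposition 7.** *For small $t$, every relaxed minimizer has a smooth representative with $|\nabla h|\le C/r$ and $|\sigma|\le C\varepsilon$. The convergence $h_n\to h$ in Proposition 4 holds in $C^1_{\rm loc}$.*

*Proof.* Define the mean oscillation and its perturbed version by
$$\Omega(s)=\sup_u\inf_z\,s^{-d}\!\int_{B(u,s)}|h-z|^2,\qquad\Omega'(s)=\Omega(s)+(t/s^2)^d+s^2/r^2.$$
Restricting to unit vectors $z$ costs at most a factor of four. The base points in Proposition 4 were arbitrary. So Proposition 6 gives, for every fixed $\omega\in(0,1)$,
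$$\limsup_{t\to0}\Omega(\omega r)\le C\omega^2.\tag{15}$$

**Energy is controlled by oscillation.** Let $\sqrt t\le s\le r$. Put $w=h-z$, with $z$ a nearly optimal unit vector for $B(u,s)$. Let $\chi$ be a cutoff supported in $B(u,s/2)$ and equal to one on $B(u,s/4)$.

We have $(I-P)w=eh+O(\varepsilon)$ and $h\cdot w=|w|^2/2$. Therefore
$$\mathcal E(\chi w)=\tfrac12\int e\chi^2|w|^2+\tfrac12\iint p(v,v')\,(\chi(v)-\chi(v'))^2\,w(v)\cdot w(v')+O(\varepsilon s^d).$$
By (3), the first term is at most $\frac12\mathcal E(\chi w)+C\varepsilon s^d$. By Theorem A, the second is at most $Cts^{d-2}(\Omega(s)+(t/s^2)^d)$.

Up to a Gaussian tail of the same size, $\mathcal E(\chi w)$ bounds $\int_{B(u,s/8)}e$. A covering argument gives
$$\sup_u\int_{B(u,s)}\big(e+|h-Ph|\big)\le Cts^{d-2}\,\Omega'(s).\tag{16}$$

**Oscillation decays.** Let $J=\lfloor s^2/t\rfloor$. Means of $h$ over neighboring balls of radius $s$ differ by $O(\Omega(s)^{1/2})$. Theorem A therefore gives
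$$|\nabla P^Jh|\le C\,\Omega(s)^{1/2}/s,\qquad1-|Ph|^2\le C\,\Omega(\sqrt t).\tag{17}$$

Write $Ph-P^Jh=\sum_{j=1}^{J-1}P^j(h-Ph)$, and let $Q$ denote the right side of (16). On a ball of radius $s$, the $j$th term has $L^1$ norm at most $CQ$ and supremum at most $C(jt)^{-d/2}Q$. Interpolate to $L^{1+1/d}$ and sum over $j$. Since $|Ph-P^Jh|\le2$,
$$s^{-d}\int_{B(u,s)}|Ph-P^Jh|^2\le C\,\Omega'(s)^{1+1/d}.$$
The same bound holds for $|h-Ph|^2\le2e$, by (16). Hence, for $0<\theta<1$,
$$\Omega(\theta s)\le C\theta^2\Omega(s)+C\theta^{-d}\,\Omega'(s)^{1+1/d}.$$

Fix $\theta$ small. Then $\Omega(\theta s)\le\frac12\Omega'(s)$ whenever $\Omega'(s)$ is below a fixed constant. On the range $\omega^{-1/d}\sqrt t\le s\le\omega r$, we have $\Omega'\le\Omega+2\omega^2$. For small $\omega$, and then small $t$, iteration from (15) gives $\Omega\le C\omega^2$ on that range. Since $\Omega(s')\le(s/s')^d\Omega(s)$ for $s'\le s$,
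$$\Omega(s)\le C\omega\qquad(\sqrt t\le s\le\omega r).\tag{18}$$

**The gradient bound.** By (17) and (18), $|Ph|\ge\frac12$. The equation $(1-\sigma)h=Ph-\Phi(h)$ shows that $h(u)$ is a fixed point of
$$z\mapsto\frac{Ph(u)-\Phi(z)}{|Ph(u)-\Phi(z)|}.$$
This map is a contraction of the unit ball. So $h$ is a smooth function of $Ph$, and $|\nabla h|\le C|\nabla Ph|$.

Put $U=\sup|\nabla h|$. By (17), $U\le C\sqrt{\omega/t}$. Also $e\le CtU^2$, so $|h-Ph|\le Ct(U^2+r^{-2})$. Differentiating the telescoping sum gives
$$|\nabla Ph-\nabla P^Jh|\le Cs(U^2+r^{-2}).\tag{19}$$
Suppose $U\ge\omega^{-3/4}/r$. For small $\omega$, the scale $s=\omega^{1/4}/U$ lies in the range of (18). Then (17) and (19) give $U\le C\omega^{1/4}U$, which is impossible for a small fixed $\omega$. Hence $U\le C/r$ and $|\sigma|\le C\varepsilon$.

**Convergence of derivatives.** Since $1-K(u,v)\le C\operatorname{dist}(u,v)^2/r^2$, Theorem A gives $h\cdot\nabla Ph=O(\sqrt t/r^2)$. Differentiating $(1-\sigma)h=Ph-\Phi(h)$ and projecting orthogonally to $h$ now gives $\nabla h=\nabla Ph+o(1/r)$.

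Take $s=\theta r$ in (19), with $\theta\in(0,1)$ arbitrary, and use $|\nabla^2P^Jh|\le Cs^{-2}$. In the magnified coordinates, $\nabla h_n$ is within $C\theta+o(1)$ of a $C\theta^{-2}$-Lipschitz map. The gradients are thus asymptotically equicontinuous. Convergence in $L^2_{\rm loc}$ improves to convergence in $C^1_{\rm loc}$. ∎

### Wide encoders recover the ground-truth manifold

*Proof of Theorem 1.* **Part 1.** The range of $K$ lies in $\ker H$. Proposition 3 gives $W\succeq-C\varepsilon I$, and Proposition 7 gives $\sigma\le C\varepsilon$. Therefore $\mathcal E(\varphi)\le C\varepsilon\|\varphi\|^2$ on $\ker H$.

By the min–max principle, $\operatorname{rank}K$ is at most the number of eigenvalues $\lambda$ of $-L$ with $1-e^{-t\lambda}\le C\varepsilon$. This number is at most $Cr^{-d}$. Conversely, $\operatorname{tr}K=1$ and $\|K\|_{\rm op}\le C\varepsilon$ give $\operatorname{rank}K\ge cr^{-d}$.

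Minimizing kernels are continuous with unit diagonal, so the constant in Proposition 2 is zero. Let $E_t$ be the rank of the unique minimizing kernel. For $E\ge E_t$, the minimizers in dimension $E$ are exactly its factorizations. These agree up to orthogonal maps.

**Part 3.** Propositions 6 and 7 give the convergence of the metric along any sequence of base points, and hence uniformly. They also give the convergence of $K$ along any sequence of pairs at distance $O(r)$.

Suppose $\operatorname{dist}(u_n,v_n)/r\to\infty$ while $|K_n(u_n,v_n)|\ge c_0>0$. By the gradient bound, $|K_n|\ge c_0/2$ on a product of balls of radius $cc_0r$ around these points. In the limit centered at $u_n$, the row $\kappa(x)$ then has a nonzero component orthogonal to $L^2(\mathbb R^d)$, for almost every $x$ near zero. This contradicts Proposition 6. Since $K_*$ vanishes at infinity, part 3 follows.

**Part 2.** By part 3, $h_t$ is an immersion for small $t$. Suppose $h_{t_n}(u_n)=h_{t_n}(v_n)$ with $u_n\ne v_n$ and $t_n\to0$. Part 3 and Proposition 1 force $\operatorname{dist}(u_n,v_n)=o(r)$. But the maps magnified at $u_n$ converge in $C^1_{\rm loc}$ to an immersion. They are therefore injective on a fixed ball for large $n$, a contradiction. An injective immersion of a closed manifold is an embedding.

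**Part 4.** By part 3, the distance $|h_t(u)-h_t(v)|$ is uniformly within $o(1)$ of
$$\Big(2-2K_*\big(\hat d(u,v)/(\tau t)^{1/(d+2)}\big)\Big)^{1/2}.$$
At thresholds in $(0,b]$, this expression defines Rips complexes of $(M,\hat d)$ at scales at most $s_0(\tau t)^{1/(d+2)}$. By Theorem B, their homology module $\mathcal U$ is constant on $(0,b]$ and equal to $H_k(M)$.

The module $\mathcal V$ of a $\delta/8$-dense subset is $\delta'$-interleaved with $\mathcal U$, for some $\delta'<\delta/2$. For $s,s'$ as in Definition 3, consider
$$\mathcal U_{s-\delta'}\to\mathcal V_s\to\mathcal U_{s+\delta'}\to\mathcal V_{s'}\to\mathcal U_{s'+\delta'}.$$
The full composite is an isomorphism, and $\mathcal V_s\to\mathcal V_{s'}$ factors through $H_k(M)$. Its rank is therefore $\dim H_k(M)$.

Finally, $h_t$ is $C/r$-Lipschitz. A union bound over a cover of $M$ by balls of radius $c\delta r$ proves the statement about samples. ∎

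### Narrow encoders fill the sphere

*Proof of Theorem 2.* Constants may now depend on $\delta$, but not on $E$. Let $\lambda$ be the uniform probability measure on $S^{E-1}$. Put $k(z,z')=e^{\beta z\cdot z'}$ and $k_0=\int k(z,\cdot)\,d\lambda\in[1,e^\beta]$. For a signed measure $\nu$, write $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$.

**An upper bound on the loss.** Take $\chi$ from Proposition 3. Let $A$ be a standard Gaussian matrix with $E$ rows, and put $h_0=A\chi/|A\chi|$. Each $h_0(u)$ is uniform, and values at distances above $r$ are independent.

We have $|h_0(u)-h_0(v)|\le2|A\chi(u)-A\chi(v)|/|A\chi(u)|$. Hölder's inequality with exponents $3$ and $3/2$ gives, uniformly for $E\ge2$,
$$\mathbb E|h_0(u)-h_0(v)|^2\le C|\chi(u)-\chi(v)|.$$
Applying Jensen's inequality to the second term of (1),
$$\inf\mathcal L_t\le-\beta+\log k_0+C\sqrt\varepsilon.$$

**A lower bound.** Let $\nu$ be the law of $h(u)$, and take $w$ from Theorem C. Jensen's inequality for the probability measure $w(z)k(z,z')w(z')\,d\nu(z')$, followed by Jensen's inequality for $\nu$, gives
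$$\mathcal L_t(h)+\beta\ge-2\int\log w\,d\nu\ge-2\log\int w\,d\nu=\log\big(k_0+\|\nu'-\lambda\|_k^2\big),$$
where $\nu'=w\nu/\int w\,d\nu$. If $h$ is within $\sqrt\varepsilon=t^{d/(2d+4)}$ of the infimum, it follows that
$$\|\nu'-\lambda\|_k^2\le C\sqrt\varepsilon.\tag{20}$$

**No empty caps.** Suppose the support of $\nu$ misses $B(z_0,\delta_1)$, where $\delta_1=\delta/8$. Put $\pi(z)=((1+z\cdot z_0)/2)^n$. Then
$$\int\pi\,d\nu'\le(1-\delta_1^2/4)^n,\qquad\int\pi\,d\lambda\ge(\delta_1/5)^E(1-\delta_1^2/16)^n.$$
With $n$ a sufficiently large constant multiple of $E$, these integrals differ by at least $e^{-CE}$.

In the reproducing kernel Hilbert space of $k$, the monomial $(z\cdot z_0)^j$ has squared norm at most $j!/\beta^j$. The polynomial $\pi$ is a convex combination of these monomials for $j\le n$, so its squared norm is at most $e^{CE\log E}$. Hence
$$\|\nu'-\lambda\|_k^2\ge e^{-CE\log E}.$$
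For small $c$, this contradicts (20) when $E\le c\log(1/t)/\log\log(1/t)$.

The essential image is therefore $\delta/8$-dense. Since $b\le1$, Theorem B and the interleaving argument above give the barcode of $S^{E-1}$. ∎
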